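# Adaptivity Is Almost Free for Fully-Dynamic Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Henzinger and Kale showed how to make any static coreset construction fully dynamic against an adaptive adversary. They also proved that such an adversary forces linear space. Their update time is at least the size of the coreset. Sketches are often exponentially faster, but their guarantees assume an oblivious adversary.

We show that, apart from space, adaptivity costs almost nothing. Suppose a dynamic data structure estimates a sum of nonnegative terms within a factor $\rho$ against an oblivious adversary. We turn it, as a black box, into one that gives $(1\pm\varepsilon)$-estimates and samples terms proportionally against an adaptive adversary. The update time grows by a factor $O(\log^2N)$ and the query time by a factor $\tilde O(\rho/\varepsilon^2)$, provided that evaluating one term is no slower than a query. Here $N$ bounds the input size and the number of operations. The known general reduction needs about $\sqrt T$ copies of the data structure for $T$ operations.

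As a consequence, an oblivious dynamic coreset algorithm becomes adaptive with the same overhead per update, given a static routine that crudely approximates sensitivities. For the rows of an $n\times d$ matrix whose entries are changed adaptively, we obtain coresets for $k$-median, $k$-means and $\ell_p$ regression with worst-case update time $O(\log^3N)$. For the two clustering problems, the query time is also only polylogarithmic in $n$ and $d$.

Finally, we show that a static black box cannot give such bounds. The Henzinger–Kale reduction is optimal up to polylogarithmic factors at constant accuracy, even for amortized time and an oblivious adversary.

## 1 Introduction

Many optimization problems on a weighted set $X$ of points from a universe $U$ have a *linear cost*: a solution $q$ from a query space $Q$ costs
$$c(q,X)=\sum_{x\in X}w(x)f(q,x),\qquad f\ge0 .$$
Clustering and regression are the standard examples. A reweighted subset $C\subseteq X$ is an *$\varepsilon$-coreset* if $|c(q,C)-c(q,X)|\le\varepsilon\,c(q,X)$ for all $q\in Q$.

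In the fully-dynamic setting, an update inserts, deletes or modifies one point, and a query asks for a coreset of the current set. An *oblivious* adversary fixes all operations in advance. An *adaptive* adversary chooses each one after seeing the earlier answers. The difference matters for coresets in particular, because a coreset is typically a random sample and the adversary can delete exactly the sampled points.

Henzinger and Kale [HK20] gave a general solution that tolerates this. They keep a balanced tree over the points, store a coreset at each node, and rerun a static algorithm along $O(1)$ paths per update. If the coreset has $s$ points, an update therefore takes $\Omega(s)$ time. Against an oblivious adversary one can often do far better: a linear sketch for regression absorbs a changed matrix entry in polylogarithmic time. Is this gap the price of adaptivity?

We show that it is not. Throughout, $N$ is a known upper bound on the number $n$ of points, the number of operations and the other parameters, and $\tilde O$ hides factors polylogarithmic in $N$. A *$\rho$-estimator* is a dynamic data structure with the following weak guarantee. For each fixed update sequence and each fixed $q$, with probability at least $2/3$ it returns a number in $[c(q,X),\rho\,c(q,X)]$.

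**Theorem 1.** *Suppose a linear cost has a $\rho$-estimator with update time $u$ and query time $t$, and one term $w(x)f(q,x)$ can be evaluated in time $\tau$. Then there is a data structure with update time $O(u\log^2N)$ that, given $q$, can*

**a)** *return a $(1\pm\varepsilon)$-approximation of $c(q,X)$ in time $\tilde O(\rho(t+\tau)/\varepsilon^2)$, and*

**b)** *sample $x\in X$ with probability proportional to $w(x)f(q,x)$ in time $\tilde O(\rho(t+\tau))$.*

*Against any adaptive adversary, the whole interaction is within total variation distance $1/N$ of one in which every estimate is correct and every sample is exact and fresh. If $u$, $t$ and $\tau$ are worst-case bounds, so are the new bounds.*

For coresets we use the two usual parameters of importance sampling, the total sensitivity $\mathfrak S$ and the dimension $D$ (Section 2). For $\ell_p$ regression with $p\le2$, both are $O(d)$.

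**Theorem 2.** *Consider a linear cost whose nonzero values $c(q,X)$ lie in $[1,\kappa]$. Suppose we have*

**a)** *a fully-dynamic algorithm with update time $u$ and query time $t$ that, against an oblivious adversary, returns a $\frac12$-coreset of size $s$ with probability $2/3$, and*

**b)** *a static routine that approximates the sensitivity of a point with respect to a given set of $\tilde O(\beta\mathfrak SD/\varepsilon^2)$ points within a factor $\beta$, in time $\tau$.*

*Then there is a fully-dynamic algorithm with update time $O(u\log^2N)$ and query time $(t+s\tau)\cdot\mathrm{poly}(\beta,\mathfrak S,D,1/\varepsilon,\log\kappa,\log N)$. Against an adaptive adversary, all its answers are $\varepsilon$-coresets with probability at least $1-1/N$.*

*If $U$ and $Q$ are finite, then b) can be dropped and a) can be weakened to a $\rho$-estimator, with the same update time. A query then makes $\mathrm{poly}(\rho,\mathfrak S,D,1/\varepsilon,\log\kappa,\log N)$ calls to the estimator and to $f$. It also solves $O(\log\kappa)$ linear programs of size $|U|\times|Q|$ that see only sampled points.*

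The output can be passed through any static algorithm, so its size matches the best static bound. A coreset also yields a cost estimate. Hence, if one counts only a query's accesses to the data, adaptive coresets are no harder to update than crude oblivious estimates of a single cost.

The method gives the following concrete bounds.

**Theorem 3.** *Let the points be the rows of an $n\times d$ matrix $X$, with $d\le N$. An adaptive adversary changes one entry per update. There are algorithms with worst-case update time $O(\log^3N)$ whose answers are all correct with probability at least $1-1/N$, for the following queries.*

**a)** *For $k$-median and $k$-means with centers anywhere in $\mathbb R^d$, and integer entries of magnitude at most $N$: return the indices and weights of an $\varepsilon$-coreset in time $\mathrm{poly}(k,1/\varepsilon,\log N)$. Rows may also be switched on and off.*

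**b)** *For fixed $p\in[1,2]$: return $\tilde O(d^2/\varepsilon^2)$ weighted rows that preserve $\|Xq\|_p^p$ within $1\pm\varepsilon$ for all $q$. This takes time $\tilde O(d^3\varepsilon^{-2}\log\kappa)$ if the nonzero singular values lie in $[1/\kappa,\kappa]$, where $\kappa\ge2$.*

In part a), neither operation has time to read a single point in full. Part b) gives $\ell_p$ regression, by making the response one of the columns.

Theorem 2 starts from a dynamic algorithm, whereas [HK20] starts from a static one. Our last result shows that this is necessary. It is stated precisely as Theorem 13 in Section 4.

**Theorem 4 (informal).** *Any reduction that accesses the cost only through a static coreset algorithm of output size $s$ must pass $\Omega(s/\log n)$ points to that algorithm per update. This holds for amortized time, an oblivious adversary, and any fixed polynomial query time in $s$.*

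Thus the factor $s$ in the update time of [HK20] is caused by deletions, not by adaptivity.

**Our technique.** We also keep a binary tree over the points, but each node holds oblivious estimators for its subtree, and their answers are never shown. They serve only to guide a search for a random leaf. We arrange that the leaf has the right distribution whatever the estimates were, as long as they were within a factor $\rho$. The adversary then learns nothing about the estimators' coins, so it remains effectively oblivious.

There are three difficulties. First, walking down the tree according to the estimates loses a factor $\rho$ at each level. We instead explore the tree by a branching process whose survival probabilities telescope, and lose $\rho$ only once. Second, the total cost must be reported without revealing the estimate at the root. We run the trials on a Poisson clock whose rate is proportional to that estimate, and the estimate cancels from the waiting time. Third, sampling a coreset requires sensitivities, which must not be computed from secret information. We rebuild them at each query from our own samples, starting from an empty set and a large additive error that is halved in each round.

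**Space.** Each point is handled by $O(\log^2N)$ estimator copies, so the space is near-linear whenever the estimator's space is at most near-linear. Linear space is unavoidable: the $\Omega(n)$ bound of [HK20] applies to any algorithm that must return a current point, and hence to Theorems 1b) and 2.

**Comparison to prior work.** The general way to make an estimation algorithm adaptive uses differential privacy and $\tilde O(\sqrt T)$ copies for $T$ operations [HKM+20, BKM+22]. It has been applied to sums, such as regression costs and kernel densities [CSW+23], and extended to some search problems at a polynomial overhead [FFL+25]. Net arguments instead pay a factor of the dimension [CN20]. Beimel et al. [BKM+22] show, under cryptographic assumptions, that a polynomial gap is inevitable for some problems. Theorem 1 removes the gap for all sums of nonnegative terms that can be evaluated individually. Unlike the privacy method, it needs the input to be stored.

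Several of our ingredients have precedents.

- Sampling from approximate counts on a tree is due to Jerrum, Valiant and Vazirani [JVV86]. Sinclair and Jerrum [SJ89] showed with a Markov chain that polynomial-factor estimates suffice. Our branching process is an alternative to their chain.
- Hiding a sketch behind an exactly specified output is used in interior-point data structures [BLSS20]. Andoni et al. [AHKO26] show that exactly uniform near-neighbor sampling implies robustness, and our simulation argument follows the same principle.
- Estimation from exponential waiting times appears in [Hub17].
- The decreasing additive term follows [LMP13, KLM+14, JLLS23].

Our contribution is the general reduction, its extension to coresets, and the lower bound for static black boxes.

Our coresets are produced on request, and the query time is a larger polynomial than in [HK20]. We make no claim about maintaining a coreset explicitly, or about an adversary that reads the algorithm's memory.

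### 1.1 Further related work

Dynamic coresets go back to [AHV04, HM04], which build on [BS80]. For metric $k$-median and $k$-means, [DHS24] reduced the update time of [HK20] to amortized $\tilde O(k)$ distance computations. Constant-factor solutions can be maintained in $\tilde O(k)$ worst-case time against an adaptive adversary [Fan26], and in time sublinear in $k$ in Euclidean space [BCF+25]. These algorithms update whole points, which takes $\Omega(d)$ time in $\mathbb R^d$. Guo et al. [GJK+26] maintain clustering costs against an adaptive adversary in small space, which rules out returning a coreset.

For least squares one can maintain $X^\top X$ exactly in $O(d)$ time per entry. For $\ell_p$ coresets against an adaptive adversary, we know of no earlier algorithm with update time polylogarithmic in $d$ and query time polylogarithmic in $n$. Peng and Rubinstein [PR23] prove limitations of a different reduction, from fully-dynamic to incremental algorithms.

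## 2 Preliminaries

**The computational model.** We use a real RAM that can sample from uniform, exponential and stable distributions, and we do not track word sizes. The adversary sees all answers and has unlimited computing power. Creating an empty estimator counts as one update. We undo any change that a query makes to an estimator's state. "With high probability" means with probability $1-N^{-a}$ for a constant $a$ as large as needed. We assume $\varepsilon\le1/2$.

For a function $\varphi\ge0$ on points, write $\varphi(X)=\sum_{x\in X}w(x)\varphi(x)$. For $\eta\ge0$, the *sensitivity* of a point $x$ with respect to a weighted set $P$ is
$$\sigma_\eta(x;P)=\sup_{q\in Q}\frac{f(q,x)}{c(q,P)+\eta},$$
with $0/0=0$. The routine in Theorem 2b) takes $x$, $P$ and $\eta>0$, and returns a value in $[\sigma_\eta(x;P),\beta\sigma_\eta(x;P)]$.

The *total sensitivity* $\mathfrak S$ is an upper bound on $\sum_{y\in Y}w(y)\sigma_0(y;Y)$ over all finite weighted sets $Y$.

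The cost has *dimension* $D=D(n,\varepsilon)$ if, on each set of $n$ points, there is a cost $f'$ with $f\le f'\le(1+\varepsilon)f$ for which the class $\{rf'(q,\cdot):q\in Q,\ r>0\}$ has pseudo-dimension at most $D$. We use this with $\varepsilon$ divided by a suitable constant. For finite $Q$, one can take $D=O(\log(2|Q|))$.

A reweighted subset $C\subseteq X$ is an *$(\varepsilon,\eta)$-coreset* if $|c(q,C)-c(q,X)|\le\varepsilon(c(q,X)+\eta)$ for all $q$. If no nonzero cost is below $\eta$, it is a $2\varepsilon$-coreset, since a subset preserves zero costs.

**Lemma 5.** *Fix $P$ and $\eta>0$, and write $\sigma=\sigma_\eta(\cdot;P)$. For a weighted set $Y$, let $R(Y)=\sup_q c(q,Y)/(c(q,P)+\eta)$. Then $R(Y)\le\sigma(Y)\le\mathfrak S\,R(Y)$.*

*Proof.* The first inequality moves the supremum inside the sum. For the second, each $y\in Y$ satisfies $\sigma(y)\le\sigma_0(y;Y)R(Y)$. Sum this over $Y$ with weights. ∎

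A *timed sample* for $\varphi$ is a pair $(x,E)$ of independent random variables. The point $x\in X$ is chosen with probability $w(x)\varphi(x)/\varphi(X)$, and $E$ is exponential with rate $\varphi(X)$. If $\varphi(X)=0$, the timed sample is the symbol "zero".

For $m=\Omega(\varepsilon^{-2}\log N)$ independent timed samples, a Chernoff bound gives, with high probability,
$$\frac{m}{E_1+\dots+E_m}\in(1\pm\varepsilon)\,\varphi(X).\tag{1}$$

The next lemma is standard importance sampling [FL11, BFL16], adapted to timed samples.

**Lemma 6.** *Suppose $\varphi\ge\sigma_\eta(\cdot;X)$ on $X$ and $0<\varphi(X)\le S$, where $S\ge2$ and $\eta>0$. Draw $m=\tilde O(SD/\varepsilon^2)$ timed samples $(x_j,E_j)$, and give $x_j$ the weight $1/(\varphi(x_j)\sum_iE_i)$. With high probability, the result is an $(\varepsilon,\eta)$-coreset.*

*Proof.* We use the following theorem of Li, Long and Srinivasan [LLS01]. For a class of $[0,1]$-valued functions of pseudo-dimension $D$, draw $O(\varepsilon^{-2}\nu^{-1}(D\log\frac1\nu+\log\frac1\delta))$ independent samples. With probability $1-\delta$, the empirical mean $\hat g$ of every function $g$ in the class satisfies $|\hat g-\mathbb Eg|\le\varepsilon(\hat g+\mathbb Eg+\nu)$.

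Let $Z=\varphi(X)$, and let $c'$ be the cost defined by $f'$. Apply the theorem with $\nu=1/S$ to
$$g_q(x)=\frac{f'(q,x)}{2\varphi(x)\,(c'(q,X)+\eta)}\in[0,1].$$
Dividing by the fixed function $\varphi$ does not change the pseudo-dimension. Both $\mathbb Eg_q$ and $\nu$ are at most $1/Z$, so the error is $O(\varepsilon/Z)$. Multiplying by $2Z(c'(q,X)+\eta)$ shows that the weights $Z/(m\varphi(x_j))$ give an $(O(\varepsilon),\eta)$-coreset for $f'$, and hence for $f$. By (1), the actual weights differ from these by a common factor $1\pm\varepsilon$. Rescale $\varepsilon$. ∎

## 3 An Adaptive Dynamic Coreset

We store the points in the leaves of a complete binary tree of height $h=\lceil\log_2n\rceil\ge1$. A new point takes any free leaf. Nodes are created when first used, and the tree is never rebalanced.

### 3.1 Sampling from Crude Estimates

Fix a function $\varphi$. A leaf holding $x$ has mass $w(x)\varphi(x)$, and an empty leaf has mass $0$. Let $Z_v$ be the total mass below node $v$, and let $Z$ be the mass at the root.

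In this subsection we are given arbitrary fixed estimates $\hat Z_v\in[Z_v,\rho Z_v]$, with $\hat Z_v=Z_v$ at the leaves. Define
$$B_{\rm root}=b=\hat Z_{\rm root},\qquad B_v=\min\{\hat Z_v,B_{{\rm parent}(v)}\}.$$
Then $Z_v\le B_v\le\rho Z_v$ for all $v$, and $B_v=Z_v$ at the leaves. These values are computed only when needed.

If $b=0$, the sampler returns "zero". Otherwise, fix $\delta\le1/(h+1)$ and let $M=h\lceil\log_2(2/\delta)\rceil$. A *trial* works as follows.

- The root is alive.
- Each child $v'$ of an alive node $v$ becomes alive independently with probability $B_{v'}/B_v$.
- Let $L$ be the number of alive leaves. With probability $\min\{1,L/M\}$, the trial succeeds and returns a uniformly random alive leaf.

The sampler runs independent trials at the arrival times of a simulated Poisson process of rate $Mb$. It outputs the point returned by the first successful trial, together with that trial's arrival time.

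The probabilities along a path telescope, so a node $v$ is alive with probability $B_v/b$. We need to show that a trial rarely has many alive nodes.

**Lemma 7.** *Fix a depth $j$, and let $L_j$ be the number of alive nodes at that depth. For $v$ of depth at most $j$, let $A_v$ be the sum of $B_{v'}$ over the depth-$j$ nodes $v'$ in the subtree of $v$. Suppose $a\ge1$ and $A_v\le aB_v$ for all such $v$. Then*
$$\mathbb E\Big[\Big(1+\frac1{ah}\Big)^{L_j}\Big]\le1+\frac{2A_{\rm root}}{ahb}.$$

*Proof.* Let $\zeta=1+1/(ah)$, and let $L(v)$ count the alive depth-$j$ nodes in the subtree of $v$. Define
$$y_v=B_v\big(\mathbb E[\zeta^{L(v)}\mid v\text{ alive}]-1\big),$$
with $y_v=0$ if $B_v=0$. We claim that $y_v\le A_v/(a(h-i/4))$ when $v$ is $i$ levels above depth $j$. For $i=0$ this holds with equality.

Let $v$ have $B_v>0$ and children $1$ and $2$. By independence,
$$1+\frac{y_v}{B_v}=\Big(1+\frac{y_1}{B_v}\Big)\Big(1+\frac{y_2}{B_v}\Big),\qquad\text{so}\qquad y_v=y_1+y_2+\frac{y_1y_2}{B_v}.$$
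Suppose the children satisfy the claim with coefficient $\gamma=1/(a(h-i/4))$. Since $A_1A_2\le A_v^2/4\le aA_vB_v/4$,
$$y_v\le\gamma A_v\Big(1+\frac{a\gamma}4\Big)\le\frac{A_v}{1/\gamma-a/4}=\frac{A_v}{a(h-(i+1)/4)}.$$
This proves the claim. At the root, $i\le h$, which gives the lemma. ∎

**Lemma 8.** *Stop the sampler once it has used $O(\rho h^2\log^2(1/\delta))$ alive nodes. Whatever the estimates in $[Z_v,\rho Z_v]$ are, its output is within total variation distance $3\delta$ of a timed sample for $\varphi$.*

*Proof.* The case $Z=0$ is immediate, so let $Z>0$. First ignore the stopping rule. A trial returns leaf $\ell$ with probability
$$p_\ell=\mathbb E\Big[\frac{\mathbf 1[\ell\text{ alive}]}{\max\{L,M\}}\Big]\le\frac{Z_\ell}{Mb}.$$
Summing over the leaves and using $\mathbb EL=Z/b$,
$$\sum_\ell\Big(\frac{Z_\ell}{Mb}-p_\ell\Big)=\frac{\mathbb E(L-M)^+}{M}.$$

Lemma 7 applies at the leaves with $a=1$, because there $A_v=Z_v\le B_v$. Let $\zeta=1+1/h$. Bernoulli's inequality gives $(L-M)^+\le h\zeta^{-M}(\zeta^L-1)$, and $\zeta^h\ge2$ gives $\zeta^{-M}\le\delta/2$. Hence $\mathbb E(L-M)^+\le\delta Z/b$.

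By Poisson thinning, the times at which the different leaves are returned form independent Poisson processes with rates $r_\ell=Mbp_\ell$. We have shown that
$$r_\ell\le Z_\ell,\qquad\sum_\ell(Z_\ell-r_\ell)\le\delta Z .$$
Add independent Poisson processes of rates $Z_\ell-r_\ell$. The first arrival of the combined process is exactly a timed sample. It comes from an added process with probability at most $\delta$, and otherwise it equals the sampler's output.

It remains to bound the work. A trial succeeds with probability at least $Z/(2Mb)$. So with probability $1-\delta$, one of the first $K=\lceil2(Mb/Z)\ln(1/\delta)\rceil$ trials succeeds.

At every depth, Lemma 7 applies with $a=\rho$, because $A_v\le\rho Z_v\le\rho B_v$. Let $\Sigma_j$ be the total number of alive depth-$j$ nodes in $K$ trials. Then
$$\mathbb E\Big[\Big(1+\frac1{\rho h}\Big)^{\Sigma_j}\Big]\le\exp\Big(\frac{2KZ}{hb}\Big)=\exp\big(O(\log^2(1/\delta))\big).$$
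By Markov's inequality, $\Sigma_j=O(\rho h\log^2(1/\delta))$ except with probability $\delta/(h+1)$. Summing over the depths, the stopping rule changes the output with probability at most $2\delta$. ∎

### 3.2 Hiding the Randomness

Let $\Phi$ be a family of nonnegative functions on points. A *tree estimator* for $\Phi$ is a dynamic data structure that takes a node $v$ and a function $\varphi\in\Phi$. For any fixed update sequence, it returns a value in $[Z_v,\rho Z_v]$ with high probability. Its estimates at different nodes need not be independent.

To produce a sample we run the sampler of Section 3.1 with fresh coins. It asks the tree estimator at most once per internal node, remembers the answer, and evaluates the leaves directly.

**Lemma 9.** *Let an adaptive adversary make polynomially many (in $N$) updates and requests for samples. Its transcript is within total variation distance $N^{-a}$ of the transcript in the ideal game, where each request receives a fresh exact timed sample. The constant $a$ can be made as large as needed.*

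*Proof.* Let $T$ bound the number of requests. Let $\delta$ bound both the failure probability of one estimate and the parameter in Lemma 8. Let $\omega$ consist of all coins of the tree estimator, including the coins it would use at each node during each request. Then $\omega$ and the transcript determine the estimates at all nodes, even those that the sampler never visits.

In the ideal game, run the tree estimator in the background. The ideal transcript is independent of $\omega$. We may therefore condition on the transcript and apply the oblivious guarantee. The probability that any estimate at any request is wrong is at most $2nT\delta$.

Now couple the real and ideal games, using the same $\omega$ and the same coins for the adversary. Suppose the transcripts agree so far and all current estimates are correct. Conditionally on $\omega$ and the past, Lemma 8 lets us couple the two answers so that they differ with probability at most $3\delta$. In all other cases, draw the answers independently.

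In either case the ideal answer has its exact distribution given $\omega$ and the past, so this is a valid coupling. The transcripts differ only if the ideal game contains a wrong estimate or one of the coupled pairs differs. This has probability at most $(2n+3)T\delta$. Choose $\delta$ to be a small enough inverse polynomial in $N$. ∎

Any computation that uses only the stored points, the samples and fresh coins can be regarded as part of the adversary. We may therefore analyze it as if the samples were exact.

*Proof of Theorem 1.* At each internal node, run $O(\log N)$ independent copies of the $\rho$-estimator on the points in its subtree, and answer with their median. This is a tree estimator for $\Phi=\{f(q,\cdot):q\in Q\}$. An update reaches $h$ nodes and so takes time $O(u\log^2N)$.

By Lemma 8, a timed sample needs $\tilde O(\rho)$ estimates and leaf evaluations in the worst case. For part b), return its point. For part a), return the estimate (1), or $0$ if the sample is "zero". Lemma 9 and a union bound finish the proof. ∎

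### 3.3 From Samples to Coresets

A *score routine* for $\Phi$ with bound $S$ is a static algorithm that takes a weighted set $P$ and a number $\eta>0$, and returns some $\varphi\in\Phi$. Its guarantee concerns every fixed input $X$ satisfying
$$c(q,X)\le2\,(c(q,P)+\eta)\quad\text{for all }q.\tag{2}$$
For such an $X$, with high probability, $\varphi\ge\sigma_\eta(\cdot;P)$ on $X$ and $\varphi(X)\le S$. The routine is not given $X$.

**Lemma 10.** *Suppose $\Phi$ has a score routine with bound $S$, all costs $c(q,X)$ are at most $\Gamma$, and $0<\eta\le\Gamma/2$. With high probability, an $(\varepsilon,\eta)$-coreset of size $m=\tilde O(SD/\varepsilon^2)$ can be computed in $\lceil\log_2(\Gamma/\eta)\rceil$ rounds. Each round calls the score routine on at most $m$ points and draws $m$ timed samples.*

*Proof.* Let $\eta_i=\Gamma/2^i$. The empty set $P_0$ is a $(\frac12,\eta_0)$-coreset. Suppose $P_i$ is a $(\frac12,\eta_i)$-coreset. Then for all $q$,
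$$\tfrac12\,(c(q,X)+\eta_i)\le c(q,P_i)+\eta_i\le3\,(c(q,X)+\eta_{i+1}).$$
The left inequality gives (2) for $(P_i,\eta_i)$, so the score routine returns a valid $\varphi$. The right inequality gives $3\varphi\ge\sigma_{\eta_{i+1}}(\cdot;X)$ on $X$.

If $\varphi(X)=0$, all costs vanish and we return the empty set. Otherwise apply Lemma 6 to $3\varphi$; dividing the time by $3$ turns a timed sample for $\varphi$ into one for $3\varphi$. We obtain an $(\varepsilon,\eta_{i+1})$-coreset $P_{i+1}$, and continue. ∎

By Lemmas 9 and 10, an adaptive coreset algorithm needs only a family $\Phi$ that has both a tree estimator and a score routine. Updates are passed to the tree estimator, and everything else happens at query time.

*Proof of Theorem 2.* We use Lemma 10 with $\Gamma=2\kappa$, $\eta=1$ and accuracy $\varepsilon/2$.

For the first part, let $\Phi$ consist of the functions that routine b) computes for fixed $P$ and $\eta$. By Lemma 5, such a function satisfies
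$$R(Y)\le\varphi(Y)\le\beta\mathfrak S\,R(Y)\quad\text{for every weighted set }Y.$$
Condition (2) says that $R(X)\le2$, so we have a score routine with $S=2\beta\mathfrak S$.

If $C$ is a $\frac12$-coreset of $Y$, then $\frac12R(Y)\le R(C)\le\frac32R(Y)$. Therefore
$$\varphi(Y)\le2\beta\mathfrak S\,\varphi(C)\le3\beta^2\mathfrak S^2\,\varphi(Y).$$
So algorithm a), followed by $s$ evaluations of $\varphi$, is a $3\beta^2\mathfrak S^2$-estimator for $\Phi$. Placing $O(\log N)$ copies at each node gives a tree estimator, and the stated bounds follow.

For the second part, let $\Phi$ consist of nonnegative combinations of $J=O(\mathfrak S\log N)$ functions $f(q,\cdot)$. Estimating the $J$ costs separately with the tree estimator of Theorem 1 gives a tree estimator for $\Phi$.

To build the score routine, write $F(q)=c(q,P)+\eta$ and $\sigma=\sigma_\eta(\cdot;P)$, and ignore points with $\sigma(x)=0$. We claim that some distribution $\mu$ on $Q$ satisfies
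$$\mathbb E_{q\sim\mu}\,\frac{f(q,x)}{F(q)\,\sigma(x)}\ge\frac1{\mathfrak S}\quad\text{for all }x\in U.\tag{3}$$
Given any distribution $\nu$ on points, let $Y$ have weights $\nu(x)/\sigma(x)$. Then $\sigma(Y)=1$, so $R(Y)\ge1/\mathfrak S$ by Lemma 5. Thus some $q$ makes the $\nu$-average of the ratio in (3) at least $1/\mathfrak S$. The claim follows from the minimax theorem, and $\mu$ is found by linear programming.

Draw $q_1,\dots,q_J$ independently from $\mu$, and return
$$\varphi=\frac{2\mathfrak S}{J}\sum_{j=1}^J\frac{f(q_j,\cdot)}{F(q_j)}.$$
The ratio in (3) lies in $[0,1]$. A Chernoff bound and a union bound over $X$ therefore give $\varphi\ge\sigma$ on $X$ with high probability. Finally, (2) gives $\varphi(X)\le4\mathfrak S$. ∎

### 3.4 Regression

*Proof of Theorem 3b).* Let $Q=\{q:\|q\|_p=1\}$ and $f(q,x)=|\langle q,x\rangle|^p$. A threshold on $f$ is a union of two halfspace conditions on $q$, so $D=O(d)$. All costs are at most $\Gamma=n\kappa^p$. By homogeneity, it suffices to preserve the costs of those $q\in Q$ that are orthogonal to the kernel of $X$. These costs are at least $(\kappa\sqrt d)^{-p}$, so $\tilde O(\log\kappa)$ rounds of Lemma 10 suffice.

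*The estimator.* As in [Ind06], maintain $y=\sum_i\xi_iX_i$ for independent standard symmetric $p$-stable variables $\xi_i$. Then $|\langle y,q\rangle|^p$ has the distribution of $|\xi_1|^p\,\|Xq\|_p^p$. After scaling, this is an $O(1)$-estimator. Storing $y$ in a search tree gives update time $O(\log N)$ and query time $O(d)$. Let $\Phi$ consist of nonnegative combinations of $O(\log N)$ costs. We obtain a tree estimator for $\Phi$ with update time $O(\log^3N)$, and a timed sample takes time $\tilde O(d)$.

*The score routine.* Let $P'$ be the matrix whose rows $a_i$ are the nonzero vectors $w(x)^{1/p}x$ for $x\in P$, together with the rows of $\eta^{1/p}I$. Then $\|P'q\|_p^p=c(q,P)+\eta$ for $q\in Q$.

The Lewis weights of $P'$ [CP15] are positive numbers $\omega_i$ with $\sum_i\omega_i=d$ and $\omega_i=\ell(a_i)$, where
$$G=\sum_i\omega_i^{1-2/p}a_ia_i^\top,\qquad\ell(x)=(x^\top G^{-1}x)^{p/2}.$$
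If $P'$ has $m$ rows, a constant-factor spectral approximation $\tilde G$ of $G$ can be computed with high probability in time $\tilde O(md+d^3)$ [CP15, CLM+15].

Write $\|q\|_G=(q^\top Gq)^{1/2}$. Cauchy–Schwarz gives $|\langle a_i,q\rangle|\le\omega_i^{1/p}\|q\|_G$. Substituting this into the definition of $G$ gives $\|q\|_G^2\le\|q\|_G^{2-p}\|P'q\|_p^p$, so $\|q\|_G\le\|P'q\|_p$. A second application of Cauchy–Schwarz gives $\sigma_\eta(x;P)\le\ell(x)$.

Let $q_j=\tilde G^{-1/2}g_j$ for $J=O(\log N)$ independent standard Gaussian vectors $g_j$. For a large constant $C_0$, return
$$\varphi(x)=\frac{C_0}J\sum_j|\langle q_j,x\rangle|^p .$$
With high probability, $\ell\le\varphi\le O(\ell)$ on all rows of $X$ and of $P'$. By (2) and homogeneity, $\|Xq_j\|_p^p\le2\|P'q_j\|_p^p$ for each $j$. Hence $\varphi(X)\le2\sum_i\varphi(a_i)=O(d)$.

Thus $S=O(d)$ and $m=\tilde O(d^2/\varepsilon^2)$, and each round takes time $\tilde O(d^3/\varepsilon^2)$. ∎

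### 3.5 $k$-Median and $k$-Means

We use the reduction twice. The first use sums over columns and provides distances between rows.

**Lemma 11.** *Under adaptive entry updates, taking $O(\log^3N)$ time each, the distance between any two rows can be estimated within a factor $2$ in time $\tilde O(1)$. Up to an inverse-polynomial total variation distance, each estimate is drawn afresh from a distribution that depends only on the true distance.*

*Proof.* Regard the columns as points. A query is a pair $(i,i')$, for which column $j$ costs $(X_{ij}-X_{i'j})^2$. For a set of columns, maintain $\sum_jg_jX_{ij}$ for every row $i$ in a search tree, where the $g_j$ are independent standard Gaussians. The difference between the sums for $i$ and $i'$ is Gaussian, with variance equal to the cost. This gives an $O(1)$-estimator. Apply Theorem 1a), noting that in the ideal game the estimate (1) depends only on exponential variables whose rate is the cost. ∎

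Let $z=1$ for $k$-median and $z=2$ for $k$-means. Let $R_0=2N\sqrt d$, so all points have norm at most $R_0/2$. For a nonempty set $q$ of at most $k$ centers, define
$$f(q,x)=\mathrm{dist}(x,q)^z\cdot\min\{1,R_0/\mathrm{dist}(0,q)\}^z .$$
The second factor does not depend on $x$, so it does not affect which sets are coresets. It equals $1$ for centers chosen among the points, and it ensures $f\le(2R_0)^z$.

Given $P$ and $\eta$, choose a set $A=\{a_1,a_2,\dots\}\subseteq P$ of at most $k$ centers and an assignment of $P$ to them. Choose also a number $K$ that is at least the cost of the assignment and at most a constant times the optimal cost for $P$. Let $W_i>0$ be the weight assigned to $a_i$, let $H=K+\eta$, and define
$$\psi(x)=\min\Big\{\frac{(2R_0)^z}{\eta},\ \min_i\Big(\frac{\|x-a_i\|^z}{H}+\frac1{W_i}\Big)\Big\}.$$
If $P$ is empty, only the first term is present.

**Lemma 12.** *We have $\sigma_\eta(x;P)=O(\psi(x))$ for every point $x$. If $X$ satisfies (2), then $\psi(X)=O(k^2)$.*

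*Proof.* The first term of $\psi$ clearly bounds the sensitivity. For the other terms we may drop the second factor of $f$, since this only increases the ratios that define $\sigma_\eta$. The triangle inequality gives
$$\mathrm{dist}(x,q)^z\le2\|x-a_i\|^z+2\,\mathrm{dist}(a_i,q)^z,\qquad W_i\,\mathrm{dist}(a_i,q)^z\le2K+2c(q,P).$$
Since $K=O(c(q,P))$, the first claim follows.

For the second claim, write $W(\cdot)$ for total weight. Applying (2) to one center at distance $R_0$ from the origin gives
$$W(X)=O\big(W(P)+\eta/R_0^z\big).\tag{4}$$
This settles the case of empty $P$.

Otherwise, let $t_i=\psi(a_i)$ and $r_i=(t_iH/2)^{1/z}$. If $a_i$ is the center nearest to $x$, then $\psi(x)\le2\|x-a_i\|^z/H+2t_i$. If moreover $\|x-a_i\|>r_i/2$, this bound is $O(\|x-a_i\|^z/H)$. By (2), $c(A,X)\le2H$, so all such points contribute $O(1)$ in total. Each remaining point has $\psi(x)=O(t_i)$. It therefore suffices to show that the weight of $X$ within distance $r_i/2$ of $a_i$ is $O(k/t_i)$.

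Call $a_j$ *near* if $\|a_i-a_j\|<r_i$. A near center satisfies $t_i\le t_i/2+1/W_j$, so $W_j\le2/t_i$. If all centers are near, the required bound follows from (4) and $t_i\le(2R_0)^z/\eta$.

If not, let $q$ be the set of centers that are not near, and let $r=\mathrm{dist}(a_i,q)\ge r_i$. Every near center is within distance $2r$ of $q$. Hence
$$c(q,P)+\eta=O(H+kr^z/t_i)=O(kr^z/t_i).$$
A point within distance $r_i/2$ of $a_i$ costs at least $(r/2)^z$ for $q$. So (2) gives the required bound. ∎

*Proof of Theorem 3a).* First replace the structure of Lemma 11 by its ideal version, treating everything else as its adversary. Scale its estimates so that they lie between the true distance and twice that distance, with high probability.

*The score routine.* Estimate all pairwise distances in $P$ and take their shortest-path closure. This metric is within a factor $2$ of the Euclidean one. A polynomial-time constant-factor algorithm [AGK+04, GT08] then gives $A$, the assignment and $K$. Restricting the centers to $P$ loses only a constant factor.

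Let $\varphi(x)$ be a large constant times $\psi(x)$, computed with estimated distances. Estimate each distance $\|x-a_i\|$ when it is first needed, and keep the value for the rest of the round. This is equivalent to drawing all these estimates when the round begins, independently of the tree estimator below. Thus $\varphi$ is a fixed function during the round, and $\varphi=\Theta(\psi)$ on $X$ with high probability. By Lemma 12, $S=O(k^2)$.

*The tree estimator.* We project to a random line, an idea also used for clustering in [CHH+23]. For a standard Gaussian vector $g$, define $\psi_g$ by replacing $\|x-a_i\|$ with $|\langle g,x-a_i\rangle|$ in $\psi$. Then $\mathbb E\psi_g(x)\le\psi(x)$. Also, with probability at least $0.99$, none of these $k$ distances shrinks by a factor of more than $100k$. In that case $\psi_g(x)\ge\psi(x)/(100k)^z$.

For a fixed set $Y$, apply Markov's inequality to $\psi_g(Y)$ and to the $\psi$-mass of the points where the second event fails. With probability at least $0.88$,
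$$\frac{\psi(Y)}{2(100k)^z}\le\psi_g(Y)\le10\,\psi(Y).$$

Maintain $\langle g,x\rangle$ for every row. At each node, keep a balanced search tree on the projections of the active rows below it, augmented with their sums of powers $0$, $1$ and $2$. As a function of $\langle g,x\rangle$, the value $\psi_g(x)$ is piecewise quadratic with $O(k^2)$ pieces. The centers are rows, so their projections are available. Thus $\psi_g(Y)$ can be computed in time $\tilde O(\mathrm{poly}(k))$.

The scaled median over $O(\log N)$ vectors $g$ is a tree estimator for $\varphi$ with $\rho=O(k^z)$. An update changes one key in $O(\log^2N)$ search trees, which takes time $O(\log^3N)$.

*The dimension.* By [NN19], for any $n$ points there is a map from $\mathbb R^d$ to $\mathbb R^{d'}$, with $d'=O(\varepsilon^{-2}\log n)$, that preserves within $1+\varepsilon$ the distance from each of these points to every point of $\mathbb R^d$. We use it only in the analysis, to define $f'$. In $\mathbb R^{d'}$, a threshold on a scaled clustering cost is an intersection of $k$ halfspaces after lifting to dimension $d'+O(1)$. So $D=\tilde O(k/\varepsilon^2)$.

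Now apply Lemmas 9 and 10 with $\Gamma=n(2R_0)^z$ and $\eta=1/2$. There are $O(\log N)$ rounds, each taking time $\mathrm{poly}(k,1/\varepsilon,\log N)$. It remains to remove the additive error.

If $X$ has more than $k$ distinct points, every cost is at least $1/2$, so the output is a $2\varepsilon$-coreset. Otherwise, for each occupied location, use all the other occupied locations as centers. If there are none, use one center at distance $1$. This query has cost at least $1$, and that cost is proportional to the weight at the omitted location. So the weight at every location is preserved within $1\pm2\varepsilon$, and hence so is every cost. Rescaling $\varepsilon$ finishes the proof. ∎

## 4 Lower Bound

A *static-to-dynamic reduction* knows the names and weights of the points. It learns about $f$ only by calling a static algorithm $\mathrm{ALG}_S(Y,\varepsilon,\lambda)$. A call returns at most $s(\varepsilon,\lambda)$ points, which form an $\varepsilon$-coreset of $Y$ with probability at least $1-\lambda$. The set $Y$ may have arbitrary positive weights and may contain deleted points. We charge $|Y|$ for a call with $|Y|>s(\varepsilon,\lambda)$, and nothing for any other computation.

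**Theorem 13.** *For all sufficiently large $m$ and all $n\ge m^2$, there is a family of linear costs on $n$ points, with static algorithms of size $s(\varepsilon,\lambda)=O(m\varepsilon^{-2}\log(n/\lambda))$, for which the following holds. Suppose a reduction answers each query, with probability at least $2/3$, by a $\frac12$-coreset of at most $n/100$ points. Then on some instance and some fixed sequence of at most $2n$ updates and $m$ queries, its expected charge is $\Omega(nm)$.*

Take $n$ to be a large enough power of $m$. The queries then account for only $o(nm)$ of the charge, so the amortized charge per update is $\Omega(m)$. At constant accuracy, the tree of [HK20] is charged $m\cdot\mathrm{polylog}(n)$ per update. This gives Theorem 4.

*Proof.* Let $K_1,\dots,K_m$ be independent random subsets of $[n]$, each containing every point independently with probability $1/(4m)$. Let $Q=[m]$ and $f(i,x)=\mathbf 1[x\in K_i]$.

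*The static algorithm.* Let $\alpha=\lceil C_0\varepsilon^{-2}\ln(n/\lambda)\rceil$ for a large constant $C_0$, and let $s=20\alpha m$. If $|Y|\le s$, return $Y$.

Otherwise choose $\theta$ so that the numbers $\pi_y=\min\{1,\theta w(y)\}$ sum to $8\alpha m$. Call $i$ *deficient* if $\sum_{y\in K_i\cap Y}\pi_y<\alpha$. Keep each $y$ independently with probability
$$p_y=\min\Big\{1,\ \pi_y+\sum_{\substack{i\text{ deficient}\\ y\in K_i}}\frac{\alpha\,w(y)}{c(i,Y)}\Big\},$$
and give it weight $w(y)/p_y$. If more than $s$ points are kept, return the empty set.

The expected number of kept points is at most $9\alpha m$. Every $y\in K_i\cap Y$ with $p_y<1$ satisfies $w(y)/p_y\le c(i,Y)/\alpha$. For deficient $i$ this is immediate. For other $i$ it follows from $w(y)/p_y\le1/\theta$ and $\theta\,c(i,Y)\ge\alpha$. Chernoff bounds now show that $\mathrm{ALG}_S$ meets its specification for every choice of the sets $K_i$.

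The algorithm uses $K_i$ in its sampling probabilities only when $i$ is deficient. If a call is chosen independently of $K_i$, then $\sum_{y\in K_i\cap Y}\pi_y$ has mean $2\alpha$. In that case $i$ is deficient with probability at most $e^{-\alpha/4}\le n^{-10}$.

*The update sequence.* Insert all $n$ points with unit weight, and then run $m$ phases. Let $X_i$ be the set at the start of phase $i$. Choose $x_i$ uniformly from $K_i\cap X_i$, delete the other points of $K_i\cap X_i$ in increasing order, and ask a query. If $K_i\cap X_i$ is empty, just ask the query. The sequence does not depend on the reduction's answers.

A point lies in none of the sets $K_j$ with probability at least $3/4$. So with probability $1-o(1)$, at least $n/2$ points are never deleted. For each fixed $i$, the point $x_i$ exists with probability $1-o(1)$. When it exists, every correct answer in phase $i$ must contain it, since it is the only remaining point of $K_i$.

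*The analysis.* Suppose the expected total charge is at most $nm/10^4$. Fix a phase $i$ whose expected charge is at most $n/10^4$. With probability at least $0.98$, the execution stays within two budgets: at most $n^2$ charged calls before phase $i$, and charge at most $n/100$ during it.

Consider a modified execution with the same coins. Before phase $i$, the static algorithm never declares $i$ deficient. During phase $i$, it uses $K_i\setminus\{x_i\}$ in place of $K_i$. We stop this execution just before it would exceed a budget.

Before phase $i$, the modified execution is independent of $K_i$. Hence the probability that $i$ is actually deficient in one of those calls is at most $n^{-8}$.

Now condition on all coins, on the sets $K_j$ for $j\ne i$, on the points $x_j$ for $j<i$, on the existence of $x_i$, and on $K_i\setminus\{x_i\}$. This determines the modified execution through the end of phase $i$, as well as the set $X_{i+1}$ that remains after the phase. By symmetry, $x_i$ is uniform on $X_{i+1}$.

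The charged calls of phase $i$, together with an answer of the allowed size, contain at most $n/50$ points. So they contain $x_i$ with probability at most $1/25+o(1)$.

Suppose that $i$ was not deficient in any call before the phase, and that $x_i$ is not among these points. Then the real and modified executions coincide until the phase ends or a budget is exceeded. The real answer in phase $i$ is therefore correct with probability at most $0.02+0.04+o(1)<2/3$, a contradiction. Averaging over the random sets and the points $x_i$ gives a fixed instance and sequence. ∎
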